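# On the Worst-Case Memory and Complexity of Remote Markov Decision Processes with Lossy Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In goal-oriented communication, a transmitter pays for each state update it sends to a remote controller. If it learns which updates arrive, through ideal acknowledgments (ACKs) or a *revealing* control policy, both agents can forget everything before the last delivery. We show that no comparable simplification holds in general, even though the transmitter sees the state and every control action.

Fix any discount factor and forward erasure probability in $(0,1)$, and any positive ACK erasure probability. Consider problems with $N$ states and actions, a small tolerance $\eta$, and $N$ at least polylogarithmic in $1/\eta$. The worst-case number of memory states needed to come within $\eta$ of the optimum is $N^{\Theta(\log(1/\eta))}$, at each of the two agents. The upper bound stores the whole history over the effective horizon, and the lower bound uses the communication cost $\sqrt\eta$.

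We also prove that exact finite-horizon optimization is NEXP-complete, whereas it is in NP with ideal ACKs or revealing policies. Here the communication cost is part of the input, and is exponentially small in the hard instances. Both lower bounds hold for contextual bandits.

## I. Introduction

Networked control systems save bandwidth by sending a measurement only when it helps the task at hand. A standard model for this design problem is the remote partially observable Markov decision process (POMDP) [2]. A transmitter watches a Markov process and may report its state, at a cost, to a receiver that chooses the actions.

The model is attractive because a delivered update makes the past irrelevant. If the transmitter knows of the delivery, both agents can restart from the reported state, which gives compact *time-invariant* policies. When ACKs can be lost, the agents no longer agree on when to restart.

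Planchon et al. [1] recover this agreement from the control actions. Under their *revealing* policies, the receiver acts differently after a delivery and after an erasure. They give sufficient conditions for such policies to be optimal, in the form of lower bounds on the communication cost, with a weaker condition for remote contextual multi-armed bandits (CMABs). Their simulations find little or no loss well outside these conditions.

This suggests that a larger class of compact policies might cover all costs, at least approximately. For example, the agents might remember a few deliveries instead of one. The receiver looks especially easy to compress, since each packet tells it the entire state. We prove that such an extension is impossible in the worst case.

For every fixed discount factor and forward erasure probability in $(0,1)$, and every fixed positive ACK erasure probability, our contributions are the following.

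- We embed a class of one-shot *covering games* in remote CMABs with small communication cost, preserving the optimal value up to an affine map.
- For small $\eta$ and $N\ge C\log^4(1/\eta)$, we construct remote CMABs with at most $N$ states and actions, and cost $\sqrt\eta$, in which each agent needs $N^{\Omega(\log(1/\eta))}$ memory states to be $\eta$-optimal. This is tight up to the constant in the exponent. With ideal ACKs, $O(N^2\log(1/\eta))$ states suffice.
- We prove that exact finite-horizon optimization, with the cost in the input, is NEXP-complete. Hence no class of polynomial-size policies with polynomial-time evaluation always contains an optimum. This consequence needs no complexity assumption.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV presents the results, and Sec. V concludes. The two longer proofs are in the appendices.

## II. Related Work

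With reliable feedback, the last delivered state and its age summarize the common past [2]. Structural results are also known for packet-drop channels with memory [3]. Our Theorem 1 is a version of the renewal argument in [1], [2], included as a baseline.

Unreliable ACKs have mostly been studied for linear Gaussian estimation. Nourian et al. [4] use an information state, and Soleymani et al. [5] obtain globally optimal threshold policies. Tzortzis and Charalambous [6] represent the sensor's belief by a mixture whose size grows linearly in time. Our results concern general finite-state sources.

Finite-horizon planning is PSPACE-complete for POMDPs and NP-complete without observations [7]. It is NEXP-complete for decentralized POMDPs [8], including general models with communication [9], [10]. These reductions rely on a state that is hidden from the agents. Here the transmitter sees the state and all actions, every packet carries the full state, and the channel is memoryless. The transmitter is unsure only of which packets arrived.

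We use those packets as the dependency sets of a dependency quantified Boolean formula. Such formulas are due to Peterson and Reif [11], and Lee and Jiang [12] relate them to decentralized POMDPs. We take the hardness of the source problem from [13].

Kutay et al. [14] use Fano's inequality to bound the loss of finite-memory POMDP controllers, and we adopt essentially their memory model. The last step of our memory bound is the standard index argument from one-way communication complexity [15], combined with the Hadamard code. The new ingredient is the embedding, which makes old packets valuable after newer ones have arrived.

## III. System Model

We write $[n]=\{1,\dots,n\}$, and logarithms are binary.

### A. The Remote POMDP Model

We use the model of [1].

**Definition 1.** A remote POMDP consists of finite state and action sets $\mathcal S,\mathcal A$, an initial distribution, a transition law $P$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, a cost $\beta\ge0$, and forward and ACK erasure probabilities $\varepsilon,\varphi$.

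At step $t$, the transmitter sees $s_t$ and decides whether to send it ($c_t=1$) or not ($c_t=0$). Independently of everything else, a packet is:

- erased, with probability $\varepsilon$;
- delivered without an ACK, with probability $(1-\varepsilon)\varphi$;
- delivered and acknowledged, with probability $q=(1-\varepsilon)(1-\varphi)$.

We set $\nu=1-q$. The receiver observes $m_t=s_t$ after a delivery, and a null symbol $\chi$ otherwise. It then takes an action $a_t$, which the transmitter observes. Rewards are not observed.

The problem is a *remote CMAB* if $P$ does not depend on the action. It is *episodic* if the states form layers $0,\dots,T$, visited in order and followed by an absorbing state with zero reward. We ignore the steps after $T$, where silence is optimal.

### B. Policies and Memory

A joint policy $\pi$ maps each agent's history to its decision. A deterministic policy is *revealing* if, whenever a packet is sent, the action after its delivery differs from the action after its erasure.

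**Definition 2.** An agent uses $M$ *memory states* if its decision depends only on the time, its current observation ($s_t$ or $m_t$), and a variable with $M$ possible values. After each step, this variable is updated from its old value, the time, and everything the agent saw during the step. Private and shared randomness are free.

### C. Value Functions

The value of a policy is
$$V^\pi=\mathbb E\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\beta c_t\big).$$
Let $V^*=\sup_\pi V^\pi$. A policy is *$\eta$-optimal* if $V^\pi\ge V^*-\eta$. We can fix the random choices of a policy without lowering its value or increasing its memory, so we consider only deterministic policies.

For fixed rational $\gamma,\varepsilon,\varphi$, the *value problem* asks whether $V^*$ is at least a given rational number. The input is an episodic instance, including $\beta$, given by explicit tables of rationals.

## IV. Theoretical Analysis

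### A. Synchronized Policies

We first record what is possible when the transmitter knows the outcome of every transmission.

**Theorem 1.** *Suppose that $\varphi=0$, or that $\varepsilon\in\{0,1\}$, or that optimization is restricted to revealing policies. Then every episodic instance has an optimal policy with at most $|\mathcal S||\mathcal A|+1$ memory states per agent, and the value problem is in NP.*

*Proof.* Let $Q(s,a)$ be the best continuation value when both agents know that the current state and action are $s$ and $a$, excluding the current communication cost. Until the next delivery, the receiver plays a fixed action sequence $d$. Given $d$, the transmitter solves the following recursion, for $s$ in layer $t$:
$$
\begin{aligned}
K_d(s)&=r(s,d_t)+\gamma\,\mathbb E[W_d(s')\mid s,d_t],\\
W_d(s)&=\max\Big\{K_d(s),\ -\beta+\varepsilon K_d(s)+(1-\varepsilon)\max_{a}Q(s,a)\Big\}.
\end{aligned}
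$$
For revealing policies, the inner maximum excludes $d_t$.

Conditioning on the transmitter's history after a delivery fixes both histories, so the continuation is worth at most $Q$. Backward induction gives
$$Q(s,a)=r(s,a)+\gamma\max_d\mathbb E[W_d(s')\mid s,a].$$
This value is attained by storing the state and action at the last delivery. One sequence $d$ for each pair $(s,a)$, and one for the start, form a certificate that the recursion evaluates in polynomial time. ∎

For a general instance, stopping communication after $T_\eta=\lceil\log_\gamma(\eta(1-\gamma))\rceil$ steps loses at most $\eta$. Unrolling these steps shows that, for fixed $\gamma$, $O(|\mathcal S||\mathcal A|\log(1/\eta))$ memory states suffice under the hypotheses of Theorem 1.

In the rest of the paper, we fix
$$\gamma\in(0,1),\qquad \varepsilon\in(0,1),\qquad \varphi\in(0,1].\tag{1}$$
All constants may depend on these three parameters.

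### B. Covering Games

A transmitter that has seen no ACK may have to protect against every mistake that the receiver could be about to make. Its cost is then the weight of a union. The following game isolates this effect.

**Definition 3.** A *covering game* consists of:

- finite alphabets $\Sigma_1,\dots,\Sigma_n$ and a repetition number $L\ge1$;
- a finite set $\mathcal Y$ of *tests*, with a probability measure $w$;
- a set $F_j(b)\subseteq\mathcal Y$ for each position $j$ and symbol $b\in\Sigma_j$;
- a finite set $\mathcal L$ of *labels*, each with a set $Y(a)\subseteq\mathcal Y$ and a payoff $u(a)\in[0,1]$. One label $o$ has $Y(o)=\emptyset$ and $u(o)=0$.

A word $x$ is drawn uniformly from $\prod_j\Sigma_j$. Each symbol is copied $L$ times, and each copy is independently erased with probability $\varepsilon/\nu\in(0,1)$. Let $\omega$ be the erasure pattern and $J$ the set of positions with a surviving copy. Each position is missing from $J$ with probability $\delta=(\varepsilon/\nu)^L$.

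A *strategy* $\ell$ assigns a label to each *view* $v=(\omega,x_J)$. Define
$$F(x)=\bigcup_jF_j(x_j),\qquad U(x)=\bigcup_\omega Y\big(\ell(\omega,x_J)\big).$$
The value of the strategy is
$$G(\ell)=\mathbb E\Big[u(\ell(v))-q\,w(U(x))-\nu\,w\big(U(x)\setminus F(x)\big)\Big].\tag{2}$$
Tests in $F(x)$ are cheaper than the others, so it pays to know $x$ when choosing a label.

### C. Embedding in a Remote Contextual Bandit

Given a covering game and a cost $\beta$, set
$$T=nL+1,\qquad \tau=\frac{(1-\gamma)\varepsilon(1-\varepsilon)}3\le\frac1{12},\qquad \lambda=\frac{\beta\tau}{\varepsilon(1-\varepsilon)(1-\tau)}\le(1-\gamma)\beta.$$

**Actions.** There are two *special* actions, $0$ and $1$. The *ordinary* actions are the labels, together with one *echo* action $\langle j,b\rangle$ for each $j$ and $b\in\Sigma_j$. We set $Y(\langle j,b\rangle)=F_j(b)$, and $u=0$ for all actions other than labels.

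**States.** Steps $0,\dots,T-2$ are divided into $n$ blocks of length $L$. A step $t$ in block $j$ has a *data state* $(t,b)$ for each $b\in\Sigma_j$. Step $T-1$ has a *trigger* state. Step $T$ has one state for each test, and two states $z_0,z_1$. Finally, action $0$ and each echo action have their own *side track*, a deterministic chain with one state in each layer.

**Transitions.**

- The process starts on side track $0$ with probability $2/3$, and otherwise in a uniform data state.
- From a data state with symbol $b$ in block $j$, it enters side track $\langle j,b\rangle$ with probability $2/3$. Otherwise it moves to the next data state, or to the trigger after the last block. The symbol is kept within a block and drawn uniformly at the start of each block.
- From the trigger, it moves to test $y$ with probability $\tau w(y)$, and to each $z_i$ with probability $(1-\tau)/2$.

**Rewards.** The *base reward* $\hat r$ is $\mathbf 1[a=0]$ before step $T$. At step $T$ it is as follows.

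| State | Special action $a$ | Ordinary action $a$ |
|---|---|---|
| Side track $a'$ | $\mathbf 1[a=a']$ | $\mathbf 1[a=a']$ |
| Test $y$ | $1$ | $\mathbf 1[y\notin Y(a)]$ |
| $z_i$ | $\mathbf 1[a=i]$ | $\frac23+\frac{\tau}{1-\tau}w(Y(a))$ |

The reward $r$ equals $\hat r$, plus a *premium* $\lambda u(a)$ in states $z_0$ and $z_1$. For the costs considered below, $r\in[0,1]$.

The early rewards prevent signaling through actions. The side tracks make a receiver whose last packet is from block $j$ plan to play $\langle j,x_j\rangle$. A transmitter with no ACK must therefore send in every test of $F(x)$. The trigger is worth sending only if no ACK has arrived, so its delivery tells the receiver that the earlier ACKs were all lost. This is why the construction works for every $\varphi>0$.

A policy $\pi$ defines two objects in the game.

- The label $\ell_\pi(v)$ is the receiver's final action when it gets the data packets in $v$, then the trigger, and nothing at step $T$. If this action is not a label, we set $\ell_\pi(v)=o$.
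- The bit $\hat c(x,y)$ is the transmitter's final decision on the path through $x$, the trigger and test $y$, when it has seen only action $0$ and no ACK.

With $U$ computed from $\ell_\pi$, and $y\sim w$ independent of $x$, let
$$\operatorname{err}(\pi)=\Pr\big[\hat c(x,y)\ne\mathbf 1[y\in U(x)\cup F(x)]\big].$$

**Lemma 1.** *Assume (1), and let $\alpha$ be the least positive number among $\varepsilon$, $(1-\varepsilon)\varphi$ and $q$. Suppose that*
$$0<\beta\le\frac{\gamma^T\alpha^{2T+3}}{7(T+3)},\tag{3}$$
*and set $\Lambda=\beta\tau\gamma^T3^{-T}\nu^{T-1}$. There is a number $V_0$ such that:*

*(a) for every strategy $\ell$, some policy has value $V_0+\Lambda G(\ell)$;*

*(b) every deterministic policy satisfies $V^\pi\le V_0+\Lambda\big(G(\ell_\pi)-\nu\operatorname{err}(\pi)\big)$.*

*In particular, $V^*=V_0+\Lambda\max_\ell G(\ell)$. For rational data, the instance and $V_0$ are computable in time polynomial in $L$ and in the descriptions of the game and $\beta$.*

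*Proof.* See Appendix A. ∎

### D. Memory of Near-Optimal Policies

**Theorem 2.** *Assume (1). There are constants $c,C,\eta_0>0$ such that the following hold for all $0<\eta\le\eta_0$ and $N\ge C\log^4(1/\eta)$.*

*(a) Every remote POMDP with at most $N$ states and $N$ actions has an $\eta$-optimal policy with at most $N^{C\log(1/\eta)}$ memory states per agent.*

*(b) There is an episodic remote CMAB with at most $N$ states and $N$ actions, and with $\beta=\sqrt\eta$, in which every $\eta$-optimal policy uses at least $N^{c\log(1/\eta)}$ memory states at the transmitter and at least as many at the receiver.*

*Proof.* For (a), optimize the first $T_\eta$ steps and store their complete history. This takes at most $(4N^2)^{T_\eta}$ states. We now prove (b).

*The game.* There are $n+1$ positions. The first $n$ have alphabet $\{0,1\}^k$, and the last holds an index in $[n]$. The tests are of two kinds.

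- The triples $(j,\xi,i)\in[n]\times\{0,1\}^k\times\{0,1\}$ have equal weights, summing to $1/2$.
- The index tests $(j)$, for $j\in[n]$, have weight $1/(2n)$ each.

Set $F_j(b)=\{(j,\xi,\xi\cdot b\bmod2):\xi\in\{0,1\}^k\}$ for $j\le n$, and $F_{n+1}(j)=\{(j)\}$. Let $g=\nu/(8n)$. Besides $o$, there is a label $(j,b)$ for each $j\le n$ and $b\in\{0,1\}^k$, with
$$Y(j,b)=F_j(b)\cup\{(j)\},\qquad u(j,b)=q\,w(Y(j,b))+g=\frac{3q}{4n}+g\le\frac{6g}\nu.$$

Call $(j,b)$ *correct* if $j=x_{n+1}$ and $b=x_j$. A correct label has $Y(j,b)\subseteq F(x)$. An incorrect one has $w(Y(j,b)\setminus F(x))\ge1/(8n)$, because distinct vectors have different inner products with half of all $\xi$.

Choose a constant $L$ with $\delta\le\nu/48$. Consider the strategy that plays the correct label when the view contains positions $n+1$ and $x_{n+1}$, and plays $o$ otherwise. Its value is at least $g-2\delta\cdot6g/\nu\ge3g/4$.

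*What near-optimal agents must know.* Suppose that (3) holds and that $\eta\le\Lambda g/4$. By Lemma 1, every $\eta$-optimal policy satisfies
$$G(\ell_\pi)-\nu\operatorname{err}(\pi)\ge g/2.\tag{4}$$

Replacing $U(x)$ by its subset $Y(\ell_\pi(v))$ in (2) gives $G(\ell_\pi)\le g\Pr[\ell_\pi(v)\text{ is correct}]$. Also, $u(\ell_\pi(v))\le g+q\,w(U(x))$ gives $G(\ell_\pi)\le g-\nu\,\mathbb E\,w(U(x)\setminus F(x))$. Combining each bound with (4), we obtain
$$\Pr[\ell_\pi(v)\text{ is correct}]\ge\frac12,\qquad \Pr\big[\hat c(x,y)\ne\mathbf 1[y\in F(x)]\big]\le\frac g{2\nu}\le\frac1{16}.\tag{5}$$

*Counting memory states.* Suppose that a variable $Z$ takes $M$ values, and that $x_j$ can be guessed from $Z$ with probability $p_j$. If the average of $p_1,\dots,p_n$ is at least $1/2$, then independence of the symbols and Fano's inequality give
$$\log M\ge\sum_{j=1}^nI(Z;x_j)\ge\sum_{j=1}^n(p_jk-1)\ge n(k/2-1).\tag{6}$$

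For the receiver, fix a pattern $\omega$ for which the first bound in (5) holds. Let $Z$ be its memory after block $n$, which is a function of $x_1,\dots,x_n$. Its remaining messages depend only on the uniform index $x_{n+1}$. Its final label therefore gives the guesses required for (6).

For the transmitter, let $Z$ be its memory just before step $T$, on the history that defines $\hat c$. This determines $\hat c(x,\cdot)$. By (5), the error probability on the triples $(j,\xi,i)$ is at most $1/8$. By Markov's inequality, for at least half of the pairs $(x,j)$, fewer than a quarter of the triples with first entry $j$ are in error. The indicators of distinct sets $F_j(b)$ differ on half of these triples, so the nearest indicator identifies $x_j$. Thus (6) applies again.

*Parameters.* Here $T=(n+1)L+1$. Both the right side of (3) and $\Lambda g/(4\beta)$ are at least $C_1^{-n}$, for a constant $C_1>1$ independent of $n$ and $k$. Take
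$$\beta=\sqrt\eta,\qquad n=\left\lfloor\frac{\log(1/\eta)}{2\log C_1}\right\rfloor.$$
Then (3) holds and $\eta\le\Lambda g/4$.

The instance has at most $C_2n^22^k$ states and actions, for a constant $C_2$. Choose the largest $k$ for which this is at most $N$. For large $C$ and small $\eta_0$, we have $n\ge1$ and $k\ge\max\{4,\frac12\log N\}$. Now (6) gives $\log M\ge\frac n8\log N$ for each agent. ∎

For small $\eta$, no revealing policy is $\eta$-optimal on these instances, since the best one needs only $N^2+1$ memory states by Theorem 1. Likewise, a receiver that keeps only its last $m$ packets, which carry their own time stamps, needs $m=\Omega(\log(1/\eta))$. This is a constant fraction of the whole episode, and the bound holds however much memory the transmitter has.

### E. Complexity of Exact Optimization

**Theorem 3.** *For all fixed rational parameters satisfying (1), the value problem is NEXP-complete. It remains so for episodic remote CMABs.*

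*Proof.* See Appendix B. ∎

Theorems 1 and 3 together cover every rational pair $(\varepsilon,\varphi)$. The value problem is in NP if $\varphi\varepsilon(1-\varepsilon)=0$. Otherwise it is as hard as for general finite-horizon decentralized POMDPs.

**Corollary 3.1.** *Fix rational parameters satisfying (1). Consider any class of policies with polynomial-length descriptions, whose validity and exact value can be computed in polynomial time from the instance and the description. Some episodic remote CMAB has no optimal policy in this class.*

*Proof.* Otherwise the value problem for remote CMABs would be in NP. This would give NP = NEXP, contradicting the nondeterministic time hierarchy theorem [16]. ∎

## V. Conclusion and Future Work

The compact policies available under ideal ACKs or revealing actions have no general counterpart once both links can lose packets. For small communication costs, both agents can need the memory of a full history, up to a constant factor in the number of bits. Exact finite-horizon optimization moves from NP to NEXP-complete. Both effects occur for any positive ACK loss rate, and without controlled dynamics.

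These are worst-case results, and they are consistent with the good performance of revealing policies on the random instances of [1]. Our examples have growing action sets, and we do not know whether the bounds persist with two actions. We also leave open the best constant in the exponent of Theorem 2, and the complexity of approximating the value to inverse-polynomial accuracy.

## Appendix A. Proof of Lemma 1

We couple all policies by drawing the state path and the channel outcomes at steps $0,\dots,T$ in advance. An outcome is used only if a packet is sent. This coupling is valid because actions do not affect the state.

**Step 1: Regrets.** Add a dummy state $s_{-1}$ before the initial draw. Define
$$\mu(s,a)=\mathbb E[\hat r(s_T,a)\mid s_t=s],\qquad \bar\mu(s)=\max_a\mu(s,a),\qquad \rho(s,a)=\bar\mu(s)-\mu(s,a).$$
The actions with zero regret $\rho$ are as follows.

| State | Zero-regret actions | Regret of any other action |
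|---|---|---|
| $s_{-1}$ | $0$ | $\ge1/3$ |
| Data state, block $j$, symbol $b$ | $\langle j,b\rangle$ | $\ge1/3$ |
| Side track $a'$ | $a'$ | $1$ |
| Trigger | all ordinary actions | $(1-\tau)/6$ |
| Test $y$ | those with $\hat r(y,a)=1$ | $1$ |
| $z_i$ | $i$ | $\ge8/33$ |

In the first two rows, the listed action has $\mu\ge2/3$ and all others have $\mu\le1/3$. At the trigger, ordinary actions have $\mu=\tau+\frac23(1-\tau)$, and special actions have $\mu=\tau+\frac12(1-\tau)$. Every positive regret is thus at least $1/7$.

**Step 2: An identity for the base reward.** Fix a deterministic policy. Its *default* $d_t$ is the final action that the receiver would take if nothing were delivered after step $t$. Thus $d_T=a_T$, and $d_t=d_{t-1}$ whenever $m_t=\chi$. Set $p_{-1}=\rho(s_{-1},d_{-1})$ and, for $t\ge0$,
$$p_t=(1-\varepsilon)(1-c_t)\rho(s_t,d_{t-1})+\mathbf 1[m_t\ne\chi]\,\rho(s_t,d_t).$$

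Let $R_t=\mathbb E\rho(s_t,d_t)$. Separating silence, erasure and delivery gives
$$R_t=\varepsilon\,\mathbb E\rho(s_t,d_{t-1})+\mathbb Ep_t.$$
By the Markov property,
$$\mathbb E\rho(s_t,d_{t-1})=R_{t-1}+\mathbb E[\bar\mu(s_t)-\bar\mu(s_{t-1})],$$
and the last term does not depend on the policy. The expected base reward at step $T$ is $\mathbb E\bar\mu(s_T)-R_T$. Solving the recursion therefore yields
$$V^\pi=\hat V+\mathbb E[X-D],\tag{7}$$
where $\hat V$ does not depend on $\pi$, and
$$
D=\sum_{t=0}^{T-1}\gamma^t\mathbf 1[a_t\ne0]+\gamma^T\sum_{t=-1}^T\varepsilon^{T-t}p_t,
$$
$$
X=\gamma^T\lambda u(a_T)\mathbf 1[s_T\in\{z_0,z_1\}]-\beta\sum_{t=0}^T\gamma^tc_t.
$$
We have $D\ge0$. If $D>0$, then $D\ge\gamma^T\varepsilon^{T+1}(1-\varepsilon)/7\ge\gamma^T\alpha^{T+2}/7$.

**Step 3: The reference policy.** Given $\ell$, we define a policy $\pi_\ell$. A *segment* of a path is a maximal run of data or side states with the same zero-regret action. Distinct segments of a path have distinct such actions.

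The receiver plays $0$ before step $T$, and starts with default $0$. On delivery of the trigger, it adopts the default $\ell(v)$, where $v$ is its view of the data blocks. On delivery of a test it plays $0$. On any other delivery it adopts the unique zero-regret action.

The transmitter is silent on side track $0$. In every other segment, it sends until it obtains an ACK in that segment. It sends the trigger exactly when it has obtained no ACK so far, and it always sends $z_0$ and $z_1$. It sends a test exactly when the test belongs to:

- $U(x)\cup F(x)$, if there has been no ACK;
- $U(x)$, if the trigger was acknowledged;
- $\bigcup_{j\ge j_0}F_j(x_j)$, if the last ACK was in block $j_0$.

Whenever this transmitter is silent, every default consistent with its observations has zero regret. Hence $D=0$.

The variable $X$ depends on $\ell$ only if the trigger is reached with no earlier ACK. This event has probability $3^{-T}\nu^{T-1}$. Conditional on it, $(x,\omega)$ has the distribution of Definition 3.

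A premium is then earned only if the trigger is delivered, the final state is some $z_i$, and the final packet is erased. Its conditional expectation is
$$(1-\varepsilon)(1-\tau)\varepsilon\lambda\,\mathbb Eu(\ell(v))=\beta\tau\,\mathbb Eu(\ell(v)).$$
The conditional expected cost of sending tests is
$$\beta\tau\,\mathbb E\big[q\,w(U(x))+\nu\,w(U(x)\cup F(x))\big].$$
Let $V_0$ be the value of the reference policy for $\ell\equiv o$. Subtracting and discounting by $\gamma^T$ gives $V^{\pi_\ell}=V_0+\Lambda G(\ell)$, which proves (a).

**Step 4: Bad paths.** We now compare an arbitrary deterministic $\pi$ with the reference policy for $\ell=\ell_\pi$. Write $X'$ for the variable $X$ of the latter.

Call a state path *bad* if $\pi$ has $D>0$ for some channel sequence of positive probability, and *good* otherwise. Every such sequence has probability at least $\alpha^{T+1}$. By (3), on a bad path $\mathbb E[D\mid\text{path}]\ge(T+3)\beta$. Since $X\le\beta$ and $X'\ge-(T+1)\beta$,
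$$\mathbb E[X-D-X'\mid\text{path}]\le-\beta.\tag{8}$$

**Step 5: Good paths.** On a good path, all actions before step $T$ are $0$, the initial default is $0$, and every delivery produces a zero-regret default. Switching earlier outcomes between erasure and unacknowledged delivery therefore leaves the transmitter's observations and decisions unchanged. Since $D=0$ for every possible channel sequence, we obtain the following rule.

> (★) The transmitter sends at step $t$ whenever such switches can produce a default $d_{t-1}$ with $\rho(s_t,d_{t-1})>0$.

We claim that $X\le X'$ for every possible channel sequence.

Consider a segment other than side track $0$, before its first ACK. If we erase everything sent since the last ACK, or since the start if there was none, the default is $0$ or the action of an earlier segment. By (★), $\pi$ must send. Thus, within segments, $\pi$ sends whenever the reference policy does, and both obtain ACKs in the same segments. This proves the claim for paths that miss the trigger. For the other paths, there are three cases.

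1. *A data packet was acknowledged, and $\pi$ sends the trigger.* This costs an extra $\gamma^{T-1}\beta$. It saves at most $\gamma^T\beta$ at the last step and earns at most $\gamma^T\lambda$. Since $\lambda\le(1-\gamma)\beta$, we get $X-X'\le-\gamma^{T-1}(1-\gamma)^2\beta$.

2. *The last ACK was in block $j_0$, and $\pi$ does not send the trigger.* Switches can produce each default $\langle j,x_j\rangle$ with $j\ge j_0$. By (★), $\pi$ sends at step $T$ whenever the reference policy does. Neither policy earns a premium.

3. *No data packet was acknowledged.* Default $0$ is possible, so $\pi$ sends the trigger. Switches can produce every view of $x$ followed by delivery of the trigger. The resulting default is $\ell(v)$, or else it is an echo action and $\ell(v)=o$. If the trigger is not acknowledged, switches can also produce every $\langle j,x_j\rangle$. By (★), $\pi$ again sends at step $T$ whenever the reference policy does. The premiums are equal.

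This proves the claim.

Now consider a good path through $x$ and $y$ on which $\hat c(x,y)\ne\mathbf 1[y\in U(x)\cup F(x)]$. By case 3, we must have $\hat c(x,y)=1$. Hence $\pi$ pays an extra $\gamma^T\beta$ whenever no ACK arrives before step $T$, which has probability $\nu^T$. A bad path loses at least this much by (8). Averaging over paths in (7) gives
$$V^\pi\le V^{\pi_\ell}-3^{-T}\tau\,\gamma^T\beta\,\nu^T\operatorname{err}(\pi),$$
which is (b).

**Step 6: Size and computation.** The instance has $O(T\sum_j|\Sigma_j|+|\mathcal Y|)$ states and $2+\sum_j|\Sigma_j|+|\mathcal L|$ actions.

For $\ell\equiv o$, the reference receiver needs only its last packet. For any one fixed final state, the transmitter's relevant decisions depend on the current state and three bits that can be updated online. The bits record whether any ACK has arrived, whether one has arrived in the current segment, and whether that final state is currently a test to be sent. Thus $V_0$ is a sum of polynomially many expectations in $(T+1)$-step Markov chains of polynomial size. ∎

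## Appendix B. Proof of Theorem 3

An episodic instance has exponentially many histories. We can guess a deterministic policy and evaluate it in exponential time, so the problem is in NEXP. We prove hardness by constructing a covering game.

**Step 1: The source problem.** Babai, Fortnow and Lund [13, Sec. 4] prove that *oracle-3-satisfiability* is NEXP-complete. Given a Boolean formula $B$, it asks whether there is a Boolean function $f$ such that
$$B\big(\zeta,b_1,b_2,b_3,f(b_1),f(b_2),f(b_3)\big)$$
holds for all bit strings $\zeta,b_1,b_2,b_3$ of the prescribed lengths.

Replace the three occurrences of $f$ by separate functions $f_1,f_2,f_3$. Add the conditions $b_1=b_i\Rightarrow f_1(b_1)=f_i(b_i)$ for $i=2,3$. Next, introduce a universally quantified bit for each gate of a fan-in-two circuit for the resulting formula, and require that some gate is inconsistent or the output bit is $1$.

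This is a disjunction of terms with at most three literals each. We split the terms so that each fixes exactly three universal bits and all three function values. The following problem is therefore NEXP-hard.

> We are given disjoint nonempty sets $D_1,D_2,D_3\subseteq[n]$ and a list of terms. Each term fixes three coordinates of $x\in\{0,1\}^n$ and a vector $e\in\{0,1\}^3$. Are there Boolean functions $f_1,f_2,f_3$ such that, for every $x$, some term agrees with $x$ and has $e_i=f_i(x_{D_i})$ for $i=1,2,3$?

**Step 2: The game.** Let $\Sigma_j=\{0,1,\bot\}$. There are *symbol tests* $(j,0),(j,1),(j,*)$ for $j\in[n]$, and *answer tests* $[i,0],[i,1]$ for $i\in[3]$. Every test has weight $\theta=1/(3n+6)$. We write $Y^s$ and $Y^a$ for the symbol and answer parts of a set $Y$. Let
$$F_j(b)=\{(j,b),(j,*)\}\ \text{ for }b\in\{0,1\},\qquad F_j(\bot)=\emptyset,\qquad g=\nu\theta/5.$$

Each label has a type and a bonus.

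- For each $I\subseteq[3]$ and $e\in\{0,1\}^I$, there is a label of type $I$ with bonus $g|I|$. Its tests are $(j,*)$ for $j\in\bigcup_{i\in I}D_i$, and $[i,e_i]$ for $i\in I$. The label of type $\emptyset$ is $o$.
- For each term, there is a label of type $\top$ with bonus $4g$. Its tests are all the $(j,*)$, the three tests $(j,b)$ fixed by the term, and the three tests $[i,e_i]$.

Order the types by inclusion, with $\top$ above all others. Define
$$K(a)=q\,w(Y^s(a))+w(Y^a(a)),\qquad u(a)=K(a)+\operatorname{bonus}(a).$$
Both quantities depend only on the type. The payoff $u$ is strictly increasing in the type and is at most $(n+7)\theta\le1$. Choose $L=O(n)$ such that
$$2n\delta<g\,3^{-n}.\tag{9}$$

Define $\operatorname{rk}(J,x)=\top$ if $J=[n]$ and $x$ contains no $\bot$. Otherwise, let $\operatorname{rk}(J,x)$ be the set of $i$ such that $D_i\subseteq J$ and $x_{D_i}$ contains no $\bot$. The tests $(j,*)$ ensure that
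$$Y^s(a)\subseteq\bigcup_{j\in J}F_j(x_j)\quad\Longrightarrow\quad\operatorname{type}(a)\le\operatorname{rk}(J,x).\tag{10}$$

Our threshold is
$$G^\circ=\mathbb E\big[u(\operatorname{rk}(J,x))-K(\operatorname{rk}([n],x))\big].$$
It is computable in polynomial time, since there are nine types and the positions are independent. We show that $\max_\ell G(\ell)\ge G^\circ$ exactly when the functions $f_i$ exist.

**Step 3: Completeness.** Given the functions, let each view play a label of type $\operatorname{rk}(J,x)$ with answers $f_i(x_{D_i})$. For type $\top$, use one fixed term satisfied by $x$. Then $U(x)$ is the test set of the label played when $J=[n]$, and $U^s(x)\subseteq F(x)$. The cost in (2) is $K(\operatorname{rk}([n],x))$, so $G(\ell)=G^\circ$.

**Step 4: Soundness.** Suppose that $G(\ell)\ge G^\circ$. Among the views with the same $(J,x_J)$, choose the label of largest payoff and use it for all of them. This does not lower any payoff or enlarge any $U(x)$. We may thus assume that $\ell$ depends only on $(J,x_J)$.

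Let $a_x=\ell([n],x)$. Let $H(x)$ be the expression inside (2) with $\ell(v)$ replaced by $a_x$. Since $Y(a_x)\subseteq U(x)$,
$$
\begin{aligned}
H(x)={}&\operatorname{bonus}(a_x)-q\,w\big(U^s(x)\setminus Y^s(a_x)\big)\\
&-\nu\,w\big(U^s(x)\setminus F(x)\big)-w\big(U^a(x)\setminus Y^a(a_x)\big).
\end{aligned}
$$
Let $H^\circ(x)$ be the bonus of type $\operatorname{rk}([n],x)$. Call $x$ *tight* if
$$U^s(x)\subseteq F(x),\qquad U^a(x)=Y^a(a_x),\qquad \operatorname{type}(a_x)=\operatorname{rk}([n],x).$$

If $x$ is tight, then $H(x)\le H^\circ(x)$. If either of the first two conditions fails, then $H(x)\le4g-\nu\theta=-g$. If only the third fails, then (10) shows that the type is strictly below the rank, so the bonus falls short by at least $g$. Thus $H(x)\le H^\circ(x)-g$ whenever $x$ is not tight.

Since $\Pr[J\ne[n]]\le n\delta$, we have
$$|G(\ell)-\mathbb EH|\le n\delta,\qquad |G^\circ-\mathbb EH^\circ|\le n\delta.$$
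Hence $\mathbb E[H^\circ-H]\le2n\delta$. Each word has probability $3^{-n}$, so (9) forces every word to be tight.

Take any view $(J,x_J)$ and complete it by placing $\bot$ outside $J$. Tightness of this word, together with (10), shows that the view's label has type at most $\operatorname{rk}(J,x)$. Tightness also shows that the cost at each $x$ is at least $K(\operatorname{rk}([n],x))$. Thus $G(\ell)\le G^\circ$, term by term. Equality must hold, so every view plays a label of type exactly $\operatorname{rk}(J,x)$.

In particular, a view with $J=D_i$ and Boolean symbols plays a label of type $\{i\}$. Define $f_i(x_{D_i})$ to be its answer bit.

Finally, let $x\in\{0,1\}^n$. The label $a_x$ comes from a term. Its symbol tests lie in $F(x)$, so the term agrees with $x$. Each test $[i,f_i(x_{D_i})]$ lies in $U^a(x)=Y^a(a_x)$, so the term also has $e_i=f_i(x_{D_i})$. The functions $f_i$ therefore solve the source problem.

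**Step 5: The reduction.** Apply Lemma 1 with $\beta$ equal to the right side of (3). As $T=O(n^2)$, the instance has polynomial description length. The source problem has a solution if and only if $V^*\ge V_0+\Lambda G^\circ$. ∎

## References

[1] R. Planchon, F. Chiariotti, F. Mason, A. Zanella, and D. Gündüz, "On the optimality of implicit feedback in Markov decision processes over imperfect links," arXiv:2611.06365, 2026.

[2] P. Talli, E. D. Santi, F. Chiariotti, T. Soleymani, F. Mason, A. Zanella, and D. Gündüz, "Pragmatic communication for remote control of finite-state Markov processes," arXiv:2405.10672, 2024.

[3] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," arXiv:1807.09706, 2018.

[4] M. Nourian, A. S. Leong, S. Dey, and D. E. Quevedo, "An optimal transmission strategy for Kalman filtering over packet dropping links with imperfect acknowledgements," arXiv:1402.6633, 2014.

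[5] T. Soleymani, M. Assaad, and J. S. Baras, "Remote state estimation over unreliable channels with unreliable feedback: Strategies and limits," arXiv:2501.13192, 2025.

[6] I. Tzortzis and T. Charalambous, "Remote state estimation with unreliable communication: Information asymmetry and belief structure," arXiv:2609.24178, 2026.

[7] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, no. 3, 1987.

[8] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, vol. 27, no. 4, 2002.

[9] D. V. Pynadath and M. Tambe, "The communicative multiagent team decision problem: Analyzing teamwork theories and models," *J. Artif. Intell. Res.*, vol. 16, 2002.

[10] C. V. Goldman and S. Zilberstein, "Decentralized control of cooperative systems: Categorization and complexity analysis," *J. Artif. Intell. Res.*, vol. 22, 2004.

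[11] G. L. Peterson and J. H. Reif, "Multiple-person alternation," in *Proc. IEEE FOCS*, 1979.

[12] N.-Z. Lee and J.-H. R. Jiang, "Dependency stochastic Boolean satisfiability: A logical formalism for NEXPTIME decision problems with uncertainty," arXiv:1911.04112, 2019.

[13] L. Babai, L. Fortnow, and C. Lund, "Non-deterministic exponential time has two-prover interactive protocols," *Comput. Complexity*, vol. 1, 1991.

[14] E. Kutay, A. Eryilmaz, and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

[15] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, 1999.

[16] S. A. Cook, "A hierarchy for nondeterministic time complexity," *J. Comput. Syst. Sci.*, vol. 7, no. 4, 1973.
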